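# ROUNDOFF-ERROR-FREE LU FACTORIZATION OF SPARSE MATRICES IN RANDOMIZED TIME NEARLY PROPORTIONAL TO THE WORST-CASE SIZE OF THE FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLIP LU algorithm of Lourenco, Escobedo, Moreno-Centeno, and Davis computes the roundoff-error-free (REF) LU factors of a sparse nonsingular integer matrix in $\tilde O((f+N)\beta)$ bit operations. Here $f$ counts elimination updates, $N$ counts the structural nonzeros of the factors, and $\beta$ is a Hadamard bound on their bit length. This paper removes the dependence on $f$. A Monte Carlo algorithm computes the same factors in expected $\tilde O(N\beta)$ bit operations, with error probability at most $2^{-\beta}$. It allows every sparsity pattern, supports partial pivoting, and assumes nothing about conditioning. For symmetric patterns without pivoting, the same bound is achieved deterministically. Without pivoting, a refined form of the bound matches the worst-case binary size of the factors up to logarithmic factors, for every pattern with a nonzero diagonal, once entries of magnitude at least $4n^4$ are allowed in order $n$.

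**Key words.** exact LU factorization, fraction-free elimination, sparse matrices, bit complexity, randomized algorithms

**AMS subject classifications.** 15A23, 65F05, 65F50, 68W20, 68W30

## 1. Introduction

Exact factorizations of sparse matrices are needed wherever a rounded answer cannot be trusted, for example in validating the basis of a linear program. They are expensive for two reasons. Elimination may perform many more updates than there are entries in the factors, and each update acts on numbers whose length grows with the order of the matrix. This paper shows that these two costs need not be multiplied.

The REF LU factorization of Escobedo and Moreno-Centeno [9] builds on integer-preserving Gaussian elimination (IPGE) [2, 8]. Lourenco et al. [18] gave its sparse form, SLIP LU. Their main theorem [18, Theorem 4.8] bounds the running time by the number of integer operations times the cost of one full-length multiplication. With $f$ updates, $N$ entries, and bit length bound $\beta$, this is $\tilde O((f+N)\beta)$. The later sparse REF Cholesky factorizations [19] and the SPEX software [17] also perform every update at full length.

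Two other approaches improve on this in part. One can factor modulo many primes and apply fast matrix multiplication to the dense fronts, as in nested dissection [15]. Even with the recent bound $\omega\le 9/4$ [20, 14], the resulting cost exceeds $N\beta$ by a polynomial factor on standard patterns (Table 1). Alternatively, Dixon's lifting [6], applied with sparse modular factors, solves one system in $\tilde O(N\beta)$ bit operations, but it does not produce the exact factors. The work closest in method to this paper is Storjohann's [21]. It inverts a dense integer matrix in nearly optimal time, provided the matrix is well conditioned.

This paper develops the Deflated Crout (DC) LU factorization and makes three contributions. First, it computes the REF LU factors of any nonsingular integer matrix in expected $\tilde O(N\beta)$ bit operations, with error probability at most $2^{-\beta}$ (Theorem 4.2). The saving over the bound of [18] is the factor $1+f/N$, up to logarithms, and this factor can be of order $\sqrt N$. Second, it shows that, without pivoting and for sufficiently large entries, a refined bound is nearly optimal on every pattern with a nonzero diagonal (Theorem 4.3). Third, it removes the randomness for symmetric patterns without pivoting (Theorem 5.2).

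The method rests on a balance between precision and sparsity. After $r$ suitable rank-one corrections, a sum of consecutive updates has only about $\beta/r$ undetermined bits per entry. At most $O(N/r)$ rows and columns take part in $r$ or more pivot steps. The $r$th correction is computed only on those rows and columns, so it costs $\tilde O(N\beta/r)$, and these costs form a harmonic sum.

Several ingredients are borrowed. The arithmetic deflation step, and its combination with a modular residue, come from the outer product adjoint formula of [21]. The trade between rank and precision also appears in [7, 4]. The metric deflation step is a rounded form of pivoted orthogonalization and randomized range finding [5, 12]. Degree thresholds are familiar from triangle counting [1], and the interval structure follows [3].

Section 2 fixes notation. Section 3 derives DC LU, and section 4 analyzes it. Section 5 gives the deterministic variant, and section 6 concludes. Four proofs are placed in the appendices.

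## 2. Preliminaries

Subsection 2.1 recalls the REF LU factorization. Subsection 2.2 defines the parameters of the analysis, and subsection 2.3 describes the cost model.

### 2.1. REF LU factorization

Let $A\in\mathbb Z^{n\times n}$ be nonsingular, with $n\ge2$ and a fixed column order. For the analysis, rows are numbered in the order in which they become pivots. Let $\rho_k\ne0$ be the $k$th leading principal minor, with $\rho_0=1$. The REF LU factorization [9] is

$$A=LDU,\qquad D=\operatorname{diag}(\rho_0\rho_1,\dots,\rho_{n-1}\rho_n)^{-1},$$

where $L$ is lower triangular, $U$ is upper triangular, and both have diagonal $(\rho_1,\dots,\rho_n)$. The nonzeros of $L(:,k)$ and $U(k,:)$ are minors of $A$ of order $k$. Define

$$T_t=\frac{L(:,t)\,U(t,:)}{\rho_{t-1}\rho_t},\qquad T_J=\sum_{t\in J}T_t,\qquad S_k=A-T_{\{1,\dots,k\}}.$$

Then $S_k$ is the $k$th Schur complement, padded with zeros, and

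$$L(:,k)=\rho_{k-1}S_{k-1}(:,k),\qquad U(k,:)=\rho_{k-1}S_{k-1}(k,:).\tag{1}$$

A *pivot rule* deterministically selects the $k$th pivot among the nonzeros of $\rho_{k-1}S_{k-1}(:,k)$, in time softly linear in their total length. Examples are the smallest-entry and largest-entry rules considered in [18].

### 2.2. Sparsity and bit length

The *pattern* is the smallest set of positions that contains the diagonal and the nonzeros of $A$, and that contains $(i,j)$ whenever

$$\mathcal C_{ij}=\{t<\min(i,j):\ (i,t)\text{ and }(t,j)\text{ are in the pattern}\}$$

is nonempty. The factors vanish outside the pattern. As in [18], numerical cancellation is ignored in the counts. Let $N_k$ be the number of pattern positions with $\min(i,j)=k$, and put

$$N=\sum_kN_k,\qquad f=\sum_{i,j}|\mathcal C_{ij}|\le\sum_k kN_k.\tag{2}$$

Logarithms have base 2. Let $\sigma=\max|A(i,j)|$. Let $\gamma$ be the smaller of the maximum row count and the maximum column count of $A$, and put $\lambda=\lceil\log(2\sigma\sqrt\gamma)\rceil$. By Hadamard's inequality, minors of order $k$ have magnitude at most $2^{k\lambda}$. The bound $\beta$ of section 1 is $n\lambda$.

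**Definition 2.1.** Positive integers $\beta_1\le\dots\le\beta_n$ are *minor bounds* if every minor of $A$ of order at most $3k$ has magnitude at most $2^{\beta_k}$.

The choice $\beta_k=3k\lambda$ is always valid.

### 2.3. Cost model and lists

Costs are bit operations on a random access machine. The notation $\tilde O$ hides fixed powers of the logarithms of $n$ and of the bit length parameters. Multiplication, division, extended gcds, and remainder trees have softly linear cost [11]. Fractions are kept in lowest terms, and $\|\cdot\|$ is the Euclidean or spectral norm.

A *term* is a matrix $xy^T/s$, given by integer vectors $x,y$ and a nonzero integer $s$. Its *weight* is the largest bit length among these integers. A *list* is a sum of terms, stored term by term, and its weight is the sum of their weights.

**Lemma 2.2.** *Consider a list with $r$ terms, weight $W$, and $m$ rows and columns in total. One entry costs $\tilde O(W)$. A product on either side with a vector of $b$-bit integers costs $\tilde O(m(W+rb))$.*

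*Proof.* For an entry, add the $r$ fractions along a balanced binary tree. For a product, first form the $r$ inner products, and then sum each output coordinate in the same way. ∎

## 3. Deflated Crout LU factorization (DC LU)

Subsection 3.1 bounds the denominators and singular values of a sum of consecutive updates. Subsection 3.2 reduces both by rank-one corrections. Subsections 3.3 and 3.4 turn the corrections into a data structure, and subsection 3.5 gives the factorization.

### 3.1. Sums of updates

Write $R\equiv R'$ if $R-R'$ is integral. For $R\in\mathbb Q^{m\times m'}$, define

$$G(R)=(R\,\mathbb Z^{m'}+\mathbb Z^m)/\mathbb Z^m,\qquad \Phi(R)=\det(I+R^TR/\theta^2)^{1/2},\qquad\theta=4n.$$

The exponent of the finite group $G(R)$ is $\operatorname{den}(R)$, the least common denominator of the entries. If $\varsigma_i$ are the singular values of $R$, the Cauchy–Binet formula gives

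$$\Phi(R)^2=\prod_i(1+\varsigma_i^2/\theta^2)=\sum_{j\ge0}\theta^{-2j}\sum_{\text{minors }\mu\text{ of order }j}\mu^2.\tag{3}$$

Thus $\Phi(R)\ge1$ and $\|R\|\le\theta\,\Phi(R)$. Weyl's inequality gives

$$\Phi(R')\le\Phi(R)\,(1+\|R'-R\|/\theta)^{\operatorname{rank}R'}.\tag{4}$$

Deleting columns replaces $G(R)$ by a subgroup, and deleting rows replaces it by a quotient. By (3), neither operation increases $\Phi$.

**Definition 3.1.** A matrix $R$ has *height at most $h$* if $|G(R)|\le2^h$ and $\Phi(R)\le2^h$. An index set $V$ is *closed* if it contains every $t<j$ for which $j\in V$ and one of $(j,t)$, $(t,j)$ is in the pattern.

Every set $\{1,\dots,k\}$ is closed.

**Lemma 3.2.** *Let $V'\subset V$ be closed, and let $J=V\setminus V'$. Suppose that all minors of $A$ of order at most $|V|+|J|$ have magnitude at most $2^b$. Then $T_J$ has height at most $2b+1$, and $\operatorname{den}(T_J)$ divides $\det A(V,V)\det A(V',V')$.*

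Appendix A contains the proof.

### 3.2. Two deflation steps

The first step reduces denominators. Let $s=\operatorname{den}(R)$. A *pivot pair* for $R$ consists of integer vectors $u,v$, with entries in $[0,s)$, such that $c=s\,u^TRv$ is prime to $s$. Let $\bar c$ be an inverse of $c$ modulo $s$. The *arithmetic step* is

$$x=sRv\bmod s,\qquad y=\bar c\,sR^Tu\bmod s,\qquad R'=R-xy^T/s.\tag{5}$$

If $s=1$, the subtracted term is zero.

**Lemma 3.3.** *The arithmetic step satisfies*

$$R'\equiv R(I-vy^T)\equiv(I-\bar c\,xu^T)R,\qquad G(R)\cong G(R')\oplus\mathbb Z/s\mathbb Z.$$

*If $R$ is given explicitly, and $s$ and the entries of $R$ have at most $b$ bits, then a pivot pair can be found deterministically at cost $\tilde O(b)$ per entry.*

The second step reduces magnitudes. Let $R$ have at most $n$ rows and at most $n$ columns. Let $v$ be a 0/1 vector with

$$\|Rv\|\ge\|R\|/(2n).\tag{6}$$

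With rounding to nearest integers, the *metric step* is

$$x=\operatorname{round}(Rv),\qquad y=\operatorname{round}(n^2R^Tx),\qquad R'=R-\frac{xy^T}{n^2x^Tx}.\tag{7}$$

If $x=0$, the subtracted term is taken to be zero. The term has weight $O(\log(n(1+\|R\|)))$. Put $\Gamma=13n^3$.

**Lemma 3.4.** *The metric step satisfies $\|R'\|\le\|R\|+1/(2n)$ and $(1+\|R\|)\,\Phi(R')\le\Gamma\,\Phi(R)$.*

Lemmas 3.3 and 3.4 are proved in Appendices B and C. They give a decay rate that remains valid when rows and columns are discarded between steps.

**Corollary 3.5.** *Let $R_1,\dots,R_r$ be matrices. Let $R_i'$ result from one step on $R_i$, and suppose that each $R_{i+1}$ is a submatrix of $R_i'$.*

*(a) If all steps are arithmetic, then $\operatorname{den}(R_r')$ divides $\operatorname{den}(R_r)$, which divides $\operatorname{den}(R_1)$, and $\operatorname{den}(R_r)\le|G(R_1)|^{1/r}$.*

*(b) If all steps are metric, $r\le2n$, and $\nu_i=\|R_i\|$, then*

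$$\prod_{i\le r}(1+\nu_i)\le\Gamma^r\Phi(R_1),\qquad \max(\nu_r,\|R_r'\|)\le1+\min_{i\le r}\nu_i\le\Gamma\,\Phi(R_1)^{1/r}.$$

*Proof.* In (a), Lemma 3.3 shows that each denominator divides the preceding one and that $\prod_{i\le r}\operatorname{den}(R_i)\le|G(R_1)|$. In (b), multiply the inequalities for $\Phi$ in Lemma 3.4 and use $\Phi\ge1$. Over at most $2n$ steps, the norm increases by at most 1. ∎

### 3.3. Exact values from a short modulus

A *block with parameter $h$*, where $h$ is a positive integer, is a matrix $T_J$ of height at most $h$ together with expressions

$$T_t=\xi_t\eta_t^T/\pi_t\qquad(t\in J)$$

in integers of $O(h)$ bits. The vectors $\xi_t$ and $\eta_t$ are stored on the patterns of $L(:,t)$ and $U(t,:)$. They occupy $Z=\sum_{t\in J}(N_t+1)$ positions.

Each block is given a table of residues. The integer $\prod_t\pi_t$ has $O(|J|h)$ bits, so a sieve and a remainder tree find a prime $p=\tilde O(|J|h)$ that does not divide it. Store $\xi_t/\pi_t$ and $\eta_t$ modulo $p,p^2,p^4,\dots$, until the length of the modulus exceeds a sufficiently large constant times $h+\log^2n$. The total cost is $\tilde O(Zh)$.

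**Lemma 3.6.** *Let $T$ be a submatrix of a block, with $m$ rows and columns in total. Let $F,E$ be lists with at most $r$ terms and weight at most $W$, where each denominator in $F$ divides $\prod_t\pi_t$. Suppose that positive integers $s$ and $b=O(h+\log^2n)$ are known such that*

$$s(T-F)\equiv0,\qquad s\le2^b,\qquad\|T-E\|\le2^b.\tag{8}$$

*(a) For a vector $v$ of $O(b)$-bit integers, $(T-F)v$ and $(T-E)v$ can be computed exactly at cost $\tilde O(Zb+m(W+(r+1)b))$. The same holds for the transposes.*

*(b) Given $\mathcal C_{ij}\cap J$, an entry $T(i,j)$ with $i,j>\max J$ can be computed exactly at cost $\tilde O(W+(1+|\mathcal C_{ij}\cap J|)\,b)$.*

*Proof.* Compute $Fv$ and $Ev$ by Lemma 2.2. The vector $w=s(T-F)v$ is integral. In each coordinate it differs from the known vector $s(E-F)v$ by at most $4^b\|v\|_1$.

Take the first tabulated modulus $Q>2\cdot4^b\|v\|_1$. It has $O(b+\log p)$ bits. The table gives $Tv\bmod Q$ at cost $\tilde O(Zb)$. Since the denominators in $F$ are prime to $p$, this gives $w\bmod Q$. The residue and the enclosing intervals determine $w$. Finally, $(T-E)v=w/s+(F-E)v$.

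For (b), apply the same argument to one entry. Only the indices in $\mathcal C_{ij}\cap J$ contribute to its residue. ∎

### 3.4. Preparing a block

Let $d_i$ be the number of vectors $\xi_t$, $t\in J$, in which position $i$ is stored. Define $d_j'$ likewise from the vectors $\eta_t$. Let $T^{(r)}$ be the submatrix of $T_J$ on the rows with $d_i\ge r$ and the columns with $d_j'\ge r$. These submatrices are nested, and

$$T^{(r)}\text{ has at most }Z/r\text{ rows and columns in total.}\tag{9}$$

Algorithm 1 builds a list $F$ by arithmetic steps and a list $E$ by metric steps. The $r$th term of each list is stored only on the rows and columns of $T^{(r)}$. The symbols $F_r,E_r$ denote the first $r$ terms, restricted to the submatrix under discussion.

> **Algorithm 1.** Block preparation.
>
> *Input:* a block with parameter $h$, a positive multiple $s_0\le2^h$ of $\operatorname{den}(T_J)$, and an integer $\ell\ge1$.
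>
> Build the residue table, and let $F_0,E_0$ be empty. For $r=1,\dots,h$, while $T^{(r)}$ has a row and a column:
>
> 1. Let $R=T^{(r)}-F_{r-1}$ and $\hat R=T^{(r)}-E_{r-1}$. Do not form these matrices. Multiply by them using Lemma 3.6(a), with $s=s_{r-1}$ and $b=b_r:=\lceil2h/r+\log\Gamma\rceil$.
> 2. Draw a uniform 0/1 matrix $B$ with $\ell$ columns. Compute $RB$ and $\hat RB$.
> 3. Put $s_r=\operatorname{den}(RB)$, and find a pivot pair $(u,z)$ for $RB$. Append to $F$ the term of (5) for $R$ and the pair $(u,\,Bz\bmod s_r)$.
> 4. Let $v$ be a column of $B$ that maximizes $\|\hat Rv\|_\infty$. Append to $E$ the term of (7) for $\hat R$ and $v$.

### 3.5. The factorization

An *interval* is either $\{1\}$ or a set $\{a+1,\dots,a+2^e\}\subseteq\{1,\dots,n\}$, where $a$ is a positive multiple of $2^e$. Each index lies in at most $1+\log n$ intervals. Each prefix $\{1,\dots,k\}$ is a disjoint union of $O(\log n)$ intervals: take $\{1\},\{2\},\{3,4\},\dots$ up to the largest power of two not exceeding $k$, and then follow the binary expansion of the remainder.

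Every interval satisfies $\max J+|J|\le3\min J$. By Lemma 3.2, $T_J$ is therefore a valid input to Algorithm 1, with

$$h_J=2\beta_{\min J}+1,\quad \xi_t=L(:,t),\quad\eta_t=U(t,:)^T,\quad\pi_t=\rho_{t-1}\rho_t,\quad s_0=|\rho_{\min J-1}\,\rho_{\max J}|.$$

> **Algorithm 2.** DC LU.
>
> Put $\ell=\lceil\log(4n^5\beta_n)\rceil$. For $k=1,\dots,n$:
>
> 1. Partition $\{1,\dots,k-1\}$ into $O(\log n)$ intervals $J$.
> 2. For each unpivoted row $i$ in the pattern of column $k$, find $\mathcal C_{ik}$ and set $L(i,k)=\rho_{k-1}\big(A(i,k)-\sum_JT_J(i,k)\big)$.
> 3. Apply the pivot rule. Call the chosen row $k$, and set $\rho_k=U(k,k)=L(k,k)$.
> 4. For each $j>k$ in the pattern of row $k$, find $\mathcal C_{kj}$ and set $U(k,j)=\rho_{k-1}\big(A(k,j)-\sum_JT_J(k,j)\big)$.
> 5. Run Algorithm 1 on every interval that ends at $k$.

Entries of the blocks are evaluated as in the proof of Theorem 4.1 below. Rows are stored under their original labels, so later pivot choices do not disturb a prepared block.

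Three safeguards complete DC LU.

- The run is aborted if an instruction is undefined, or if step $k$ produces an entry that is not an integer of magnitude at most $2^{\beta_k}$. It is also aborted if it exceeds a fixed time limit $\tilde O(n^3\beta_n)$ that covers every successful run.
- A completed run is checked by Freivalds' test [10]. For a chosen integer $\kappa\ge1$, draw $v$ uniformly from $\{0,\dots,2^\kappa-1\}^n$ and test $LDUv=Av$ exactly, with rows in pivot order.
- After an abort or a failed test, the factors are computed by dense IPGE with the same pivot rule.

## 4. Complexity analysis

Subsections 4.1 and 4.2 bound the costs of Algorithms 1 and 2. Subsection 4.3 gives the matching lower bound, and subsection 4.4 compares the result with earlier bounds.

### 4.1. Block complexity

**Theorem 4.1.** *With probability at least $1-|J|(h+1)2^{-\ell}$, both of the following hold. Algorithm 1 ends within $\tilde O(\ell Zh)$ bit operations. Afterward, given $\mathcal C_{ij}\cap J$, any entry $T_J(i,j)$ with $i,j>\max J$ can be computed exactly at cost $\tilde O(h+|\mathcal C_{ij}\cap J|)$.*

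*Proof.* Call a round *good* if $\operatorname{den}(RB)=\operatorname{den}(R)$ and the vector chosen in line 4 satisfies (6) for $\hat R$. A good round performs a valid arithmetic step and a valid metric step.

*Precision.* Suppose that the rounds before round $r$ are good. If $r=1$, then (8) holds because $s_0\le2^h$ and $\|T_J\|\le\theta2^h$. If $r\ge2$, Corollary 3.5 gives

$$s_{r-1}R\equiv0,\qquad s_{r-1}\le2^{h/(r-1)},\qquad\|\hat R\|\le\Gamma\,2^{h/(r-1)}.$$

So (8) again holds with $b=b_r$. The denominators in $F$ divide $\operatorname{den}(T_J)$, and hence $\prod_t\pi_t$. Therefore Lemma 3.6 applies in round $r$. All vectors multiplied in that round have $O(b_r)$-bit entries, and both new terms have weight $O(b_r)$.

*Probability.* Put $s=\operatorname{den}(R)$, and let $q$ be a prime divisor of $s$. Some entry $(i,j)$ of $sR$ is nonzero modulo $q$. Flipping coordinate $j$ of a 0/1 vector $v$ changes $(sRv)_i$ modulo $q$. Hence $sRv$ is nonzero modulo $q$ with probability at least $1/2$. There are at most $h$ such primes, so $\operatorname{den}(RB)\ne s$ with probability at most $h2^{-\ell}$.

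Now let $(i,j)$ be the position of an entry of $\hat R$ of largest magnitude. The same flip shows that, with probability at least $1/2$,

$$|(\hat Rv)_i|\ge|\hat R(i,j)|/2\ge\|\hat R\|/(2n).$$

Thus round $r$ is good except with probability $(h+1)2^{-\ell}$. There are at most $|J|$ rounds, because $d_i\le|J|$. Assume from now on that all of them are good.

*Preparation cost.* Since $r\le h$, one has $b_r=\tilde O(h/r)$. The lists therefore have weight $W=O(\sum_rb_r)=\tilde O(h)$. By (9) and Lemma 3.6(a), each of the $O(\ell)$ products in round $r$ costs

$$\tilde O\Big(Zb_r+\frac Zr\,(W+rb_r)\Big)=\tilde O(Zh/r).$$

The matrices $RB$ and $\hat RB$ have $O(\ell Z/r)$ entries of $\tilde O(h)$ bits. By Lemma 3.3, the rest of the round costs $\tilde O(\ell Zh/r)$. Summing over $r$ gives $\tilde O(\ell Zh)$.

*Entry cost.* Let $c=|\mathcal C_{ij}\cap J|$, so that $c\le\min(d_i,d_j')$. If $c=0$, the entry is zero. Otherwise put $r=\min(d_i,d_j',h)$. The entry belongs to $T^{(r)}$, and Corollary 3.5 gives (8) for $F_r,E_r,s_r,b_r$. Lemma 3.6(b) computes the entry at cost $\tilde O(h+ch/r)$. Either $c\le r$ or $r=h$, so this is $\tilde O(h+c)$. ∎

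### 4.2. DC LU factorization complexity

The following theorem is the main result.

**Theorem 4.2.** *Let a nonsingular $A\in\mathbb Z^{n\times n}$, a pivot rule, minor bounds $\beta_1,\dots,\beta_n$, and an integer $\kappa\ge1$ be given. With probability at least $1-2^{-\kappa}$, DC LU returns the row order selected by the rule and the corresponding REF LU factors. Its expected bit complexity is*

$$\tilde O\Big(f+\sum_kN_k\beta_k+N\kappa\Big).\tag{10}$$

*With $\beta_k=3k\lambda$, the expected bit complexity is*

$$\tilde O\Big(\lambda\sum_kkN_k+N\kappa\Big).\tag{11}$$

*In particular, for $\beta=n\lambda$, expected cost $\tilde O(N\beta)$ suffices for error probability at most $2^{-\beta}$.*

*Proof.* The intervals have total length at most $n(1+\log n)\le n^2$. By Theorem 4.1, the probability that some preparation is the first to fail is at most

$$n^2(2\beta_n+2)2^{-\ell}\le n^{-3}.$$

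Suppose that none fails. Then (1) and induction on $k$ show that the factors are correct. The cost has four parts.

*Symbolic work.* Store the patterns of $L$ and $U$ by rows and by columns, and remove rows and columns from the traversal lists once they have been eliminated. In line 2, for each $t<k$ with $(t,k)$ in the pattern, traverse the unpivoted rows of $L(:,t)$. Treat line 4 symmetrically. Each triple $(i,t,j)$ with $t\in\mathcal C_{ij}$ is met once. The pattern and all sets $\mathcal C_{ij}\cap J$ therefore cost $\tilde O(f+N)$.

*Entries.* A position with $\min(i,j)=k$ uses $O(\log n)$ blocks, each with $h_J\le2\beta_k+1$. By Theorem 4.1, it costs $\tilde O(\beta_k+|\mathcal C_{ij}|)$.

*Preparations.* An interval $J$ costs $\tilde O(\sum_{t\in J}N_t\beta_t)$, and each $t$ lies in $O(\log n)$ intervals.

*Test.* Form $Av$ and $w=Uv$. In each row $i$, add the fractions $L(i,t)w_t/(\rho_{t-1}\rho_t)$ along a balanced tree. The cost is $\tilde O(\sum_tN_t(\beta_t+\kappa))$.

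These parts sum to (10). A run with a failed preparation costs $\tilde O(n^3\beta_n+n^2\kappa)$, including the test and the fallback. Such runs add only $\tilde O(\beta_n+\kappa)$ to the expectation.

For the error bound, consider any completed run. Its matrices $L,U$ are triangular with a common nonzero diagonal, from which $D$ is formed. If $LDU=A$, taking leading determinants shows that this diagonal consists of the leading minors. Uniqueness of triangular factorization then shows that $L,U$ are the REF factors. In particular, the pivot rule was applied to the correct columns. If $LDU\ne A$, the test accepts with probability at most $2^{-\kappa}$.

Finally, (11) follows from (2), and the last assertion follows by taking $\kappa=\beta$. ∎

### 4.3. Size of the factors

The first term of (11) cannot be improved by more than logarithmic factors if the factors are written in binary.

**Theorem 4.3.** *Fix a set of nonzero positions that includes the diagonal, and an integer $\sigma\ge4n^4$. There is an integer matrix with exactly these nonzero positions and largest magnitude $\sigma$ whose REF LU factors, without pivoting, occupy $\Omega(\lambda\sum_kkN_k)$ bits.*

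*Proof.* Put $\sigma$ on the diagonal, and put any integers from $[-\sigma/n,-\sigma/(2n)]$ in the other prescribed positions. Every row sum is at least $\sigma/n$. Ordinary elimination keeps the off-diagonal entries nonpositive and does not decrease the remaining row sums. Hence $\rho_k\ge(\sigma/n)^k$.

Let $(i,j)$ be an off-diagonal pattern position with $\min(i,j)=k$. Expand the inverse of the leading block of order $k-1$ in its Neumann series. This expresses $-S_{k-1}(i,j)$ as a sum over walks from $i$ to $j$ in the graph of $A$ whose interior vertices are less than $k$. A walk with $e$ edges contributes at least $\sigma(2n)^{-e}$.

The definition of the pattern supplies such a walk, and removing cycles leaves at most $k$ edges. By (1), the factor entry at $(i,j)$ has magnitude at least $(\sigma/2n^2)^k\ge\sigma^{k/2}$. The same bound holds for $\rho_k$. Since $\lambda=O(\log\sigma)$, the theorem follows. ∎

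### 4.4. Relationship with earlier bounds

Table 1 uses the standard counts for band matrices and for nested dissection on grids. The multimodular column is $n\lambda$ times the cost of one modular factorization with fast dense kernels and $\omega\le9/4$. All three patterns are symmetric, so section 5 achieves the last column deterministically.

**Table 1.** *Bit complexity bounds for order $n$ without pivoting. The factor $\lambda$, logarithmic factors, and $o(1)$ terms in the multimodular exponents are omitted.*

| Pattern | $N$ | $f$ | SLIP LU | Multimodular | DC LU |
|---|---|---|---|---|---|
| Two-dimensional grid | $n$ | $n^{3/2}$ | $n^{5/2}$ | $n^{17/8}$ | $n^2$ |
| Three-dimensional grid | $n^{4/3}$ | $n^2$ | $n^3$ | $n^{5/2}$ | $n^{7/3}$ |
| Bandwidth $w$ | $nw$ | $nw^2$ | $n^2w^2$ | $n^2w^{5/4}$ | $n^2w$ |

These are worst-case comparisons. DC LU works with bounds on the minors, whereas SLIP LU pays only for the lengths that actually occur. SLIP LU may therefore be faster when those lengths are unusually small, or when $f$ is close to $N$.

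## 5. Deterministic factorization for symmetric patterns

This section assumes that all leading principal minors of $A$ are nonzero and that no pivoting is done. The pattern, and hence $N_k$, is now generated from the nonzeros of both $A$ and $A^T$. This changes nothing if $A$ has a symmetric nonzero structure. The numerical values need not be symmetric. Subsection 5.1 replaces intervals by paths in the elimination forest, and subsection 5.2 bounds the cost.

### 5.1. Blocks from the elimination forest

The parent of $t$ is the least $i>t$ with $(i,t)$ in the pattern. The following property is standard [16].

> (P) If $(i,t)$ is in the pattern and $i>t$, then $i$ is an ancestor of $t$, and $(i,t')$ is in the pattern for every $t'$ on the path from $t$ to $i$.

Let $V_t$ consist of $t$ and its descendants, and let $n_t=|V_t|\le t$. By (P), any set that contains all descendants of its members is closed.

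Keep a forest edge when $\lfloor\log n_t\rfloor$ has the same value at both ends, as in [13]. A vertex keeps at most one child, so the components are paths, called *chains*. A path to a root meets at most $1+\log n$ chains. Number each chain from the bottom. A *segment* consists of positions $a+1,\dots,a+2^e$ of a chain, where $a\ge0$ is a multiple of $2^e$.

Put $\tau_t=\det A(V_t,V_t)$, and let $\tau_t'$ be the principal minor on $V_t\setminus\{t\}$. By (13) in Appendix A, the principal minor on a closed set $V$ is $\prod_{i\in V}\rho_i/\rho_{i-1}$. Hence $\tau_t'$ is the product of $\tau_c$ over the children $c$ of $t$, and $\tau_t=\tau_t'\rho_t/\rho_{t-1}$. Define

$$\xi_t=\tau_t'S_{t-1}(:,t),\qquad\eta_t=\tau_t'S_{t-1}(t,:)^T,\qquad\pi_t=\tau_t'\tau_t.\tag{12}$$

Then $T_t=\xi_t\eta_t^T/\pi_t$. Only descendants of $t$ update row or column $t$. By (14), the nonzeros of $\xi_t$ and $\eta_t$ are therefore, up to sign, minors of $A$ of order $n_t$.

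For a segment $J$, both $V_{\max J}$ and $V_{\max J}\setminus J$ are closed. Lemma 3.2 shows that (12) makes $T_J$ a block with parameter $h_J=4\lambda n_{\max J}+1$. Define

$$\mathcal X_J=\{i>\max J:\ (i,t)\text{ is in the pattern for all }t\in J\},\qquad T_J'=T_J(\mathcal X_J,\mathcal X_J).$$

A *summary* of $J$ is a pair of lists $F_J,E_J$, each with at most $2|J|$ terms and weight $\tilde O(h_J)$, such that

$$T_J'\equiv F_J,\qquad1+\|T_J'-E_J\|\le(4\Gamma^2)^{\log|J|},$$

and each denominator in $F_J$ divides $\prod_{t\in J}\pi_t$. For $J=\{t\}$, both lists consist of the single term given by (12).

**Lemma 5.1.** *A summary of a segment $J$ can be computed deterministically from summaries of its two halves at cost $\tilde O(|J|\,|\mathcal X_J|\,h_J)$. The weight bound on the result does not depend on the weights of the input summaries.*

Appendix D contains the proof.

### 5.2. Deterministic complexity

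**Theorem 5.2.** *Let $A\in\mathbb Z^{n\times n}$ have nonzero leading principal minors, and let $N_k$ and $N$ refer to the symmetrized pattern. The REF LU factors of $A$ can be computed deterministically in $\tilde O(\lambda\sum_kkN_k)$ bit operations, which is $\tilde O(N\beta)$.*

*Proof.* Compute the factors in the order of Algorithm 2. After step $k$, form (12) for $t=k$. Then build the residue table and summary of each segment that ends at $k$, shortest first, skipping those with $\mathcal X_J$ empty. By (2), the symbolic work is within the bound, and so is the formation of (12).

Every $t\in J$ satisfies $|\mathcal X_J|\le N_t$ and $h_J=O(\lambda n_t)$. By Lemma 5.1, segment $J$ costs $\tilde O(\lambda\sum_{t\in J}n_tN_t)$, including its residue table. Each vertex lies in $O(\log n)$ segments, so these costs are also within the bound.

It remains to compute the entry at a position with $\min(i,j)=k$. By (P), the set $\mathcal C_{ij}$ consists of descendants of $k$, and it contains the parent of each member whenever that parent is less than $k$. It therefore meets each chain in consecutive vertices. Partition each such intersection into $O(\log n)$ segments $J$. All of them satisfy $i,j\in\mathcal X_J$.

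Lemma 3.6(b), with $s=1$ and $b=O(\log^2n)$, gives $T_J(i,j)$ at cost $\tilde O(h_J+|J|)=\tilde O(\lambda|V_{\max J}|)$. The sets $V_{\max J}$ lie in $V_k$. A vertex belongs to $V_{\max J}$ only if its path to the root meets the chain of $J$, so it belongs to $O(\log^2n)$ of these sets. Evaluating all the segments and adding the results along a balanced tree thus costs $\tilde O(\lambda n_k)$. Applying (1) costs $\tilde O(\lambda k)$. Summation over the pattern completes the proof. ∎

## 6. Conclusion

The cost of an exact sparse LU factorization need not be the number of updates times the length of the entries. Up to logarithmic factors, the number of entries times the Hadamard bound on their length suffices. This holds for every pattern with a Monte Carlo algorithm, and for symmetric patterns without pivoting with a deterministic one. The results are asymptotic, and no computational study is reported. This paper does not settle whether the same bound can be reached deterministically for unsymmetric patterns without symmetrizing them.

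## Appendix A. Proof of Lemma 3.2

For $j$ in a closed set $V$, row $j$ of $L$ and column $j$ of $U$ are supported in $V$. Hence

$$\begin{aligned}A(:,V)&=L(:,V)\,D(V,V)\,U(V,V),\\A(V,:)&=L(V,V)\,D(V,V)\,U(V,:),\\A(V,V)&=L(V,V)\,D(V,V)\,U(V,V).\end{aligned}\tag{13}$$

Thus $A(V,V)$ is nonsingular, and

$$T_V=A(:,V)\,A(V,V)^{-1}A(V,:).\tag{14}$$

The map $z\mapsto A(:,V)A(V,V)^{-1}z$ induces a homomorphism from $\mathbb Z^V/A(V,V)\mathbb Z^V$ to $\mathbb Q^n/\mathbb Z^n$. Its image contains $G(T_V)$, so $|G(T_V)|$ divides $\det A(V,V)$. The same holds for $V'$. Since $G(T_J)\subseteq G(T_V)+G(T_{V'})$, the order of $G(T_J)$ divides the product of the two determinants. This proves the divisibility claim and gives $|G(T_J)|\le2^{2b}$.

By (14), $A-T_V$ is a Schur complement padded with zeros. Each of its nonzero minors of order $j$ is, up to sign, a minor of $A$ of order $|V|+j$ divided by the nonzero integer $\det A(V,V)$. For $j\le|J|$, its magnitude is thus at most $2^b$. Again the same holds for $V'$.

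A minor of order $j$ of $T_J=(A-T_{V'})-(A-T_V)$ expands into $\binom{2j}j\le4^j$ signed products of a minor of each matrix. Its magnitude is at most $4^j2^{2b}$ for $j\le|J|$. It is zero for larger $j$, because $\operatorname{rank}T_J\le|J|$. By (3),

$$\Phi(T_J)^2\le\sum_j(4n)^{-2j}\binom nj^2\,16^j\,2^{4b}\le2^{4b}\sum_j\frac1{(j!)^2}<2^{4b+2}.\qquad∎$$

## Appendix B. Proof of Lemma 3.3

The case $s=1$ is immediate, so let $s>1$. The two congruences follow from $x/s\equiv Rv$ and $y^T/s\equiv\bar c\,u^TR$. The first gives $G(R')\subseteq G(R)$. Since $R=R'+xy^T/s$, the group $G(R)$ is generated by $G(R')$ and the class of $x/s$.

Consider the homomorphism $G(R)\to\mathbb Q/\mathbb Z$ given by $u^T$. Since $u^Tx$ is congruent to $c$ modulo $s$,

$$u^TR'\equiv(1-\bar c\,u^Tx)\,u^TR\equiv0.$$

So the homomorphism vanishes on $G(R')$. It sends $x/s$ to $c/s$, which has order $s$. The class of $x/s$ therefore has order exactly $s$, and the subgroup it generates meets $G(R')$ trivially. This proves the direct sum.

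To find a pivot pair, compute $s$ by successive least common multiples. Put $M=sR\bmod s$ and $s'=s$, and scan the entries of $M$. At $(i,j)$, set

$$s_{ij}=s'/\gcd\big(s',M(i,j)^{\lceil\log s\rceil}\big),\qquad s'\leftarrow s'/s_{ij},$$

with the power computed modulo $s'$. Thus $s_{ij}$ is the largest divisor of the current $s'$ that is prime to $M(i,j)$. No prime divisor of $s$ divides every entry of $M$. Hence the $s_{ij}$ are pairwise coprime with product $s$. Put

$$u=\sum_{i,j}\frac s{s_{ij}}\,e_i\bmod s,\qquad v=\sum_{i,j}\frac s{s_{ij}}\,e_j\bmod s.$$

Modulo a prime divisor of $s_{ij}$, the number $u^TMv$ equals $(s/s_{ij})^2M(i,j)$, which is nonzero. So $(u,v)$ is a pivot pair. Each entry costs $\tilde O(b)$. ∎

## Appendix C. Proof of Lemma 3.4

Put $\nu=\|R\|$. If $x=0$, then $\|Rv\|\le\sqrt n/2$, and (6) gives $\nu\le n^{3/2}$. Both claims then hold with $R'=R$.

Otherwise $v\ne0$ and $\|x\|\ge1$. Let $R^*=(I-xx^T/x^Tx)R$. The rounding of $y$ gives

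$$\|R'-R^*\|\le\frac{\|x\|\sqrt n/2}{n^2\|x\|^2}\le\frac1{2n}.$$

Since $\|R^*\|\le\nu$, the first claim follows. By (4), $\Phi(R')\le e^{1/(8n)}\Phi(R^*)\le1.07\,\Phi(R^*)$.

Put $w=R^Tx/\|x\|$ and $H=\theta^2I+R^{*T}R^*$, so that $\theta^2I+R^TR=H+ww^T$. The matrix determinant lemma and the Cauchy–Schwarz inequality give

$$\frac{\Phi(R)^2}{\Phi(R^*)^2}=1+w^TH^{-1}w\ge1+\frac{(w^Tv)^2}{v^THv}=\frac{\theta^2\|v\|^2+\|Rv\|^2}{\theta^2\|v\|^2+\|R^*v\|^2}.$$

Here $\|R^*v\|\le\|Rv-x\|\le\sqrt n/2$, so the last denominator is at most $17n^3$. By (6), the numerator is at least $1+\nu^2/(4n^2)\ge(1+\nu)^2/(8n^2)$. Therefore

$$(1+\nu)\,\Phi(R')\le1.07\sqrt{136\,n^5}\,\Phi(R)\le\Gamma\,\Phi(R).\qquad∎$$

## Appendix D. Proof of Lemma 5.1

Write $d=|J|$, $m=|\mathcal X_J|$, $h=h_J$, and $T=T_J'$. Then $T$ has height at most $h$, and $\operatorname{rank}T\le d\le\min(h,n)$. For the halves $J_1,J_2$ of $J$, one has $\mathcal X_J\subseteq\mathcal X_{J_1}\cap\mathcal X_{J_2}$. Restrict their summaries to $\mathcal X_J$.

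*Step 1: termination of arithmetic steps.* By Lemma 3.3, $r$ nontrivial arithmetic steps on a matrix $R$ split $r$ nontrivial cyclic summands from $G(R)$. Their orders form a divisibility chain, so $G(R)$ needs at least $r$ generators. On the other hand, $G(R)$ is a quotient of the lattice spanned by the columns of $R$. Hence the residual is integral after $\operatorname{rank}R$ steps. The same bound applies to any matrix congruent to $R$, since it has the same group.

*Step 2: a deterministic replacement for the random matrix.* Write $R_1=F_{J_1}+F_{J_2}=CY$. Here $C$ has one column $x/s$ for each of the at most $2d$ terms, and $Y$ is integral. The order of $G(C)$ is at most the magnitude of the product of these denominators, so $\log|G(C)|=\tilde O(h)$.

Apply arithmetic steps to $C$ until the residual is integral, storing the residuals explicitly modulo 1. There are at most $2d$ steps. By Corollary 3.5(a), step $r$ uses numbers of $\tilde O(h/r)$ bits. The total cost is $\tilde O(mdh)$.

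Let $\Lambda$ have as its rows the vectors $u^T$ of these steps. Its $r$th row has entries of $\tilde O(h/r)$ bits. The product of the matrices $I-\bar c\,xu^T$ has the form $I-M\Lambda$ with $M$ integral. Lemma 3.3 therefore gives

$$C\equiv M\Lambda C.\tag{15}$$

*Step 3: the list $F_J$.* Apply arithmetic steps to $R_1$, holding the residuals $R_r$ as lists. By Lemma 3.3, each $R_r$ is congruent to $CY_r$ for some integral $Y_r$. Then (15) gives $R_r\equiv M\Lambda R_r$, so $\operatorname{den}(\Lambda R_r)=\operatorname{den}(R_r)$. Consequently, a pivot pair $(z,v)$ for $\Lambda R_r$ yields the pivot pair $(\Lambda^Tz\bmod\operatorname{den}(R_r),\,v)$ for $R_r$.

Compute $\Lambda R_1$ by Lemma 2.2 at cost $\tilde O(mdh)$. Maintain $\Lambda R_r$ explicitly modulo 1 by subtracting $(\Lambda x)y^T/s$ at each step. Since $R_1\equiv T$, at most $d$ steps are needed, and $\operatorname{den}(R_r)\le2^{h/r}$. Step $r$ costs $\tilde O(m(h+dh/r))$, for a total of $\tilde O(mdh)$.

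The subtracted terms form $F_J$. Their weight is $O(\sum_{r\le d}(1+h/r))$, and their denominators divide $\operatorname{den}(T)$, which divides $\prod_{t\in J}\pi_t$.

*Step 4: the list $E_J$.* Now put $R_1=E_{J_1}+E_{J_2}$ and $1+\epsilon=(4\Gamma^2)^{\log d-1}$. Then $\operatorname{rank}R_1\le2d$ and $\|R_1-T\|\le2\epsilon$. Apply $2d$ metric steps. In each, take $v$ to be the unit vector of a longest column of the residual, which satisfies (6). The subtracted terms form $E_J$.

By (4), $\log\Phi(R_1)\le h+O(d\log^2n)=\tilde O(h)$. Corollary 3.5(b) shows that the $r$th term has weight $\tilde O(h/r)$. So $E_J$ has weight $\tilde O(h)$.

To find longest columns, maintain the squared column norms exactly. Adding a term $xy^T/s$ to a list $R$ changes the $j$th squared norm by

$$2(y_j/s)(R^Tx)_j+(y_j/s)^2\,x^Tx.$$

For a term of weight $b$, Lemma 2.2 gives all these changes at cost $\tilde O(m(h+db))$. Start from the empty list, add the terms of $R_1$, and then add the negatives of the new terms as they are produced. There are $O(d)$ terms of total weight $\tilde O(h)$. The total cost, including the products in (7), is $\tilde O(mdh)$.

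It remains to bound the error. Put $\nu_r=\|R_r\|$. The $r$th singular value of $R_1$ is at most $\nu_r$, because $R_1-R_r$ has rank less than $r$. For $r>d$, it is also at most $2\epsilon$, because $\operatorname{rank}T\le d$. Hence

$$\Phi(R_1)\le(1+2\epsilon)^d\prod_{r\le d}(1+\nu_r).$$

Corollary 3.5(b), applied to all $2d$ steps, now gives

$$\prod_{d<r\le2d}(1+\nu_r)\le\Gamma^{2d}(1+2\epsilon)^d,\qquad\|R_1-E_J\|\le1+\min_r\nu_r\le\Gamma^2(1+2\epsilon).$$

Therefore

$$1+\|T-E_J\|\le(1+\Gamma^2)(1+2\epsilon)\le4\Gamma^2(1+\epsilon)=(4\Gamma^2)^{\log d}.\qquad∎$$

## REFERENCES

[1] N. Alon, R. Yuster, and U. Zwick, *Finding and counting given length cycles*, Algorithmica, 17 (1997), pp. 209–223.

[2] E. H. Bareiss, *Sylvester's identity and multistep integer-preserving Gaussian elimination*, Math. Comp., 22 (1968), pp. 565–578.

[3] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980), pp. 301–358.

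[4] S. Birmpilis, G. Labahn, and A. Storjohann, *A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix*, J. Symbolic Comput., 116 (2023), pp. 146–182.

[5] P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numer. Math., 7 (1965), pp. 269–276.

[6] J. D. Dixon, *Exact solution of linear equations using p-adic expansions*, Numer. Math., 40 (1982), pp. 137–141.

[7] W. Eberly, M. Giesbrecht, and G. Villard, *On computing the determinant and Smith form of an integer matrix*, in Proc. 41st IEEE FOCS, 2000, pp. 675–685.

[8] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards Sect. B, 71 (1967), pp. 241–245.

[9] A. R. Escobedo and E. Moreno-Centeno, *Roundoff-error-free algorithms for solving linear systems via Cholesky and LU factorizations*, INFORMS J. Comput., 27 (2015), pp. 677–689.

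[10] R. Freivalds, *Fast probabilistic algorithms*, in Mathematical Foundations of Computer Science, Lecture Notes in Comput. Sci. 74, Springer, 1979, pp. 57–69.

[11] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[13] D. Harel and R. E. Tarjan, *Fast algorithms for finding nearest common ancestors*, SIAM J. Comput., 13 (1984), pp. 338–355.

[14] B. Li, *Semidirect sums of tensors and the matrix multiplication exponent*, preprint, arXiv:2611.04175, 2026.

[15] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[16] J. W. H. Liu, *The role of elimination trees in sparse factorization*, SIAM J. Matrix Anal. Appl., 11 (1990), pp. 134–172.

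[17] C. Lourenco, J. Chen, E. Moreno-Centeno, and T. A. Davis, *Algorithm 1021: SPEX Left LU, exactly solving sparse linear systems via a sparse left-looking integer-preserving LU factorization*, ACM Trans. Math. Software, 48 (2022), doi:10.1145/3519024.

[18] C. Lourenco, A. R. Escobedo, E. Moreno-Centeno, and T. A. Davis, *Exact solution of sparse linear systems via left-looking roundoff-error-free LU factorization in time proportional to arithmetic work*, SIAM J. Matrix Anal. Appl., 40 (2019), doi:10.1137/18M1202499.

[19] C. Lourenco and E. Moreno-Centeno, *Exactly solving sparse rational linear systems via roundoff-error-free Cholesky factorizations*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 439–463.

[20] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[21] A. Storjohann, *On the complexity of inverting integer and polynomial matrices*, Comput. Complexity, 24 (2015), doi:10.1007/s00037-015-0106-7.
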